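\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\Ta}{\mathcal{T}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}

\title{A Short Analysis of Matrix Recovery \\ from Rank-One Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soltani and Hegde proposed two projected gradient methods, EP-ROM and AP-ROM, for recovering a symmetric $p\times p$ matrix of rank $r$ from noisy Gaussian rank-one projections. Their main result is that both converge linearly with $\widetilde O(pr^2)$ samples per iteration, whatever the condition number, and that an iteration of AP-ROM takes time $\widetilde O(p^2r^3)$. We give a short proof. One scalar Chernoff bound controls signal and noise together, and two triangle inequalities replace the head--tail analysis. The proof needs only $O(pr^2+pr\log p)$ samples per iteration, in place of $O(pr^2\log^4p)$, and it corrects several details of the original statements.
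\end{abstract}

\section{Introduction}

\subsection{Setup}

Let $L_*\in\R^{p\times p}$ be an unknown symmetric matrix of rank at most $r$, possibly indefinite. We wish to estimate it from observations
\begin{equation}\label{eq:model}
y_i=x_i^TL_*x_i+e_i,
\end{equation}
where the $x_i$ are known standard Gaussian vectors and the $e_i$ are noise. Such observations arise in covariance sketching, in phase retrieval, and in learning two-layer networks with quadratic activations.

Soltani and Hegde~\cite{SH} solve this problem by gradient descent with a bias correction and fresh samples at each step. EP-ROM follows each step with an exact rank-$r$ projection. AP-ROM uses an approximate ``head'' projection of the gradient and an approximate ``tail'' projection of the update, and never forms a $p\times p$ matrix.

\subsection{Our contributions}

We reprove the main result of~\cite{SH}, which is spread over Theorems 4--6, 8 and 10 and Corollaries 7 and 9 of that paper. We cover both algorithms, general step sizes, noise, general head and tail projections, and the running time. No lemma of~\cite{SH} is used.

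The original proof runs the matrix Bernstein inequality twice, each time after truncating every coordinate of every sample. It analyzes the bias correction entry by entry. For AP-ROM, it bounds the projected gradient from above and below and then imports a Pythagorean estimate from~\cite{HIS16}. None of these steps appears here. Our convergence proof uses basic facts about singular values, a net of the sphere, and scalar tail bounds. For the running time we quote a guarantee for randomized SVD, as~\cite{SH} does, but a constant-factor guarantee is enough.

The shorter argument also gives better bounds; see Table~\ref{tab}. Some statements in~\cite{SH} cannot hold exactly as printed. Section~\ref{sec:compare} lists the corrections and explains why they are needed.

\begin{table}[ht]
\caption{Bounds up to constant factors. Here $K\asymp\log(\|L_*\|_2/\epsilon)$ is the number of iterations, and the failure probability per iteration is inverse polynomial in $p$.}
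\label{tab}
\medskip
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Analysis & Total samples & Total running time\\
\midrule
EP-ROM & \cite{SH} & $Kpr^2\log^4p$ & $K^2p^3r^2\log^4p$\\
AP-ROM & \cite{SH} & $Kpr^2\log^4p$ & $K^2p^2r^3\log^5p$\\
EP-ROM & this paper & $Kpr(r+\log p)$ & $Kp^3r(r+\log p)$\\
AP-ROM & this paper & $Kpr(r+\log p)$ & $Kp^2r^2(r+\log p)\log p$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

Write $D=L_t-L_*$ for the current error and $G$ for the corrected gradient. We must show that $G$ is close to $2D$, and that approximate projections preserve this closeness.

For the first task, observe that $G$ is $\frac1m\sum_iw_ix_ix_i^T$ minus a multiple of the identity, where $w_i$ is the $i$-th residual. We forget everything about $w_i$ except that it is subexponential, so signal and noise need no separate treatment. The variable $w\langle x,u\rangle^2$ need not have an exponential moment, but it has one on the event $|w|\le T$. We bound the restricted exponential by a quadratic that is positive everywhere. The restriction then disappears before any expectation is taken, so there is no truncation bias to estimate.

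For the second task, we stay in the spectral norm. Since $G$ is close to the low-rank matrix $2D$, so is any near-best low-rank approximation of $G$, by the triangle inequality. The Krylov routine of AP-ROM returns such an approximation. Thus the head step is handled by the same line as the tail step. Heads that have only a Frobenius guarantee need one more short lemma, proved by expanding a square.

\section{Related Work}

Convex programs recover $L_*$ from $O(pr)$ rank-one projections~\cite{CZ,CCG,KRT}, even for heavy-tailed sampling vectors~\cite{HL}. The factorized methods of~\cite{ZJD,LY,LMCC} are cheaper, but their guarantees depend on the condition number; see~\cite{McRae} for recent work on the nonconvex landscape. Foucart and Subramanian~\cite{FS} reach $O(pr)$ samples for measurements $a_i^TL_*b_i$ with a different thresholding method, which uses the signs of the residuals and iterates of rank larger than $r$. None of these results concerns EP-ROM or AP-ROM.

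The closest work is~\cite{SH} itself, which its authors developed for polynomial networks in~\cite{SH18,SH19}. Its concentration argument follows~\cite{ZJD}, and its regularity condition is a relative of the conditionally independent RIP of~\cite{LY}. The later comparison in~\cite[Table 1]{LMCC} lists AP-ROM with $O(pr^3\log^4p\log(1/\epsilon))$ samples. Our proof confirms the factor $r^2$ claimed in~\cite{SH}.

Head and tail projections are due to Hegde, Indyk and Schmidt~\cite{HIS15,HIS16}; see also~\cite{FGJR}. The triangle inequality~\eqref{eq:near} is folklore. It is used in~\cite{SH} for exact and tail projections, and our observation is that it also disposes of the head. Hard thresholding was analyzed in the spectral norm in~\cite{CK}, and spectral guarantees for randomized SVD are in~\cite{HMT,MM}. Expanding a square, as in Lemma~\ref{lem:head}, is a standard step for hard thresholding (see, e.g., \cite{FS}).

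The probabilistic ingredients also have precedents. Truncation combined with a net is common in phase retrieval, for example in~\cite{CLS}. Running a Chernoff bound on the event that no summand is large is the method of Fuk and Nagaev~\cite{FN}, and our use of $1+z+z^2/2$ resembles Catoni's~\cite{Cat}.

\section{Main Results}

\subsection{Preliminaries}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sym A=(A+A^T)/2$. The truncated SVD $\Pj_kA$ is a closest matrix to $A$ of rank at most $k$, in both the spectral and Frobenius norms. For symmetric $A$ we take it symmetric. The letter $C$ denotes sufficiently large absolute constants. We use the norm
\[
\|w\|_{\psi_1}=\inf\{s>0:\E e^{|w|/s}\le2\}.
\]

The data consist of independent batches $t=0,\dots,K-1$, each containing $m$ independent samples from~\eqref{eq:model}. The noise variables are i.i.d., centered and independent of the $x_i$, with $\tau=\|e_i\|_{\psi_1}<\infty$. This includes the subgaussian noise of~\cite{SH}, for which $\tau\le C\|e_i\|_{\psi_2}$. Let $\bar y$ be the mean of the observations in batch $0$. Given an iterate $L_t$, its error and corrected gradient are
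\begin{equation}\label{eq:G}
D_t=L_t-L_*,\qquad
G_t=\frac1m\sum_{i=1}^m(x_i^TL_tx_i-y_i)\,x_ix_i^T-(\Tr L_t-\bar y)I,
\end{equation}
where the sum runs over batch $t$. All iterates will be symmetric of rank at most $r$.

We use a form of the conditional unbiased restricted isometry property of~\cite{SH} that includes the noise.

\begin{definition}[CU-RIP]
Iteration $t$ satisfies CU-RIP$(\delta,\zeta)$ if
\begin{equation}\label{eq:curip}
\|G_t-2D_t\|_2\le\frac{\delta}{\sqrt{2r}}\|D_t\|_F+\zeta .
\end{equation}
\end{definition}

Since $\rank D_t\le2r$, the right side is at most $\delta\|D_t\|_2+\zeta$.

\begin{definition}[Tail projection]
A $c_\Ta$-tail projection, in the spectral or Frobenius norm, maps a symmetric matrix $A$ to a symmetric matrix $\Ta(A)$ of rank at most $r$ with $\|A-\Ta(A)\|\le c_\Ta\|A-\Pj_rA\|$.
\end{definition}

\begin{definition}[Head projection]
A spectral $a$-head projection satisfies $\|A-\He(A)\|_2\le a\|A-\Pj_{2r}A\|_2$. A Frobenius $c_\He$-head projection, $0<c_\He\le1$, chooses a linear space of matrices of rank at most $2r$ and returns the orthogonal projection $\He(A)$ of $A$ onto it, with $\|\He(A)\|_F\ge c_\He\|\Pj_{2r}A\|_F$.
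\end{definition}

The Frobenius notion is that of~\cite{SH}, at the rank $2r$ used in its implementation. We will see that this implementation is a spectral head projection. For randomized projections, the guarantees are needed only at the inputs that occur.

\subsection{Algorithms and theoretical results}

Both algorithms start at $L_0=0$ and use a step size $\eta>0$:
\begin{align*}
\text{EP-ROM:}\qquad L_{t+1}&=\Pj_r(L_t-\eta G_t),\\
\text{AP-ROM:}\qquad L_{t+1}&=\Ta\big(L_t-\eta\sym\He(G_t)\big).
\end{align*}
The symmetrization makes explicit a requirement that is tacit in~\cite{SH}; see Section~\ref{sec:compare}. We begin with exact projections. All proofs are in the appendix.

\begin{theorem}[Linear convergence of EP-ROM]\label{thm:EP}
If iteration $t$ of EP-ROM satisfies CU-RIP$(\delta,\zeta)$, then
\[
\|D_{t+1}\|_2\le2\big(|1-2\eta|+\eta\delta\big)\|D_t\|_2+2\eta\zeta .
\]
\end{theorem}

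The next theorem supplies the hypothesis and bounds the statistical error at the same time.

\begin{theorem}[Verifying CU-RIP]\label{thm:curip}
Let $0<\delta\le1$, $0<\xi<1$ and $n=3p+\log(4/\xi)$. Suppose that
\begin{equation}\label{eq:m}
m\ge Cn\left(\frac{r^2}{\delta^2}+\frac r\delta\log\frac{4n}\xi\right).
\end{equation}
Then, for either algorithm, with probability at least $1-(K+1)\xi$ all $K$ iterations satisfy CU-RIP$(\delta,\zeta)$ with
\begin{equation}\label{eq:zeta}
\zeta=C\|L_*\|_*\sqrt{\frac{\log(2/\xi)}m}+C\tau\sqrt{\frac{n\log(4n/\xi)}m}.
\end{equation}
\end{theorem}

For $\xi\ge e^{-p}$ we have $n\asymp p$. The same condition governs approximate projections.

\begin{theorem}[Linear convergence of AP-ROM]\label{thm:AP}
Suppose that iteration $t$ of AP-ROM satisfies CU-RIP$(\delta,\zeta)$.
\begin{enumerate}
\item[(a)] With spectral head and tail projections,
\[
\|D_{t+1}\|_2\le(1+c_\Ta)\Big[\big(|1-2\eta|+(1+a)\eta\delta\big)\|D_t\|_2+(1+a)\eta\zeta\Big].
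\]
\item[(b)] With Frobenius head and tail projections,
\[
\|D_{t+1}\|_F\le(1+c_\Ta)\Big[\Big(|1-2\eta|+2\eta\sqrt{1-c_\He^2}+4\eta\delta\Big)\|D_t\|_F+6\eta\sqrt r\,\zeta\Big].
\]
\end{enumerate}
\end{theorem}

Each of the three bounds has the form $\|D_{t+1}\|\le q\|D_t\|+b\zeta$. Taking $\eta$ near $1/2$ and $\delta$ a small constant gives $q<1$. In part (a) this works for arbitrary $a$ and $c_\Ta$. In part (b) it works whenever $(1+c_\Ta)\sqrt{1-c_\He^2}<1$. These choices do not depend on $r$, $p$ or $L_*$.

\begin{corollary}\label{cor}
Assume~\eqref{eq:m} and $q<1$ in any of the three cases. With probability at least $1-(K+1)\xi$, in the corresponding norm,
\[
\|L_K-L_*\|\le q^K\|L_*\|+\frac{Cb}{1-q}\left(\|L_*\|_*\sqrt{\frac{\log(2/\xi)}m}+\tau\sqrt{\frac{n\log(4n/\xi)}m}\right).
\]
The first term is at most $\epsilon$ once $K\ge\log(\|L_*\|/\epsilon)/\log(1/q)$.
\end{corollary}

Finally, we recall the head projection MBK-SVD of~\cite{SH}. Given a symmetric matrix $A$ and an odd integer $s$, it draws a standard Gaussian matrix $\Omega\in\R^{p\times(2r+5)}$, computes an orthonormal basis $Q$ for the range of $[A\Omega,A^3\Omega,\dots,A^s\Omega]$, and returns $\He(A)=\Pj_{2r}(QQ^TA)$ in factored form. Products with $A=G_t$ are computed directly from~\eqref{eq:G}.

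\begin{theorem}[Running time of AP-ROM]\label{thm:time}
Assume~\eqref{eq:m} with $\delta=1/8$. Run AP-ROM with $\eta=1/2$, $\Ta=\Pj_r$ and MBK-SVD, where $s$ is the least odd integer above $\log_2(p/\xi)$. With probability at least $1-(2K+1)\xi$,
\[
\|L_K-L_*\|_2\le2^{-K}\|L_*\|_2+8\zeta .
\]
The running time is $O(Kmprs)$. For $\xi$ inverse polynomial in $p$ and the least admissible $m$, this is $O(Kp^2r^2(r+\log p)\log p)$.
\end{theorem}

\section{Comparison with the original statements}\label{sec:compare}

Corollary~\ref{cor} has the same three terms as Corollaries 7 and 9 of~\cite{SH}: a geometric term, a term caused by $\bar y$, and a noise term. We record here where our formulation differs. The proofs do not depend on this section.

\paragraph{Symmetry.} The formula for the expected gradient in~\cite{SH} requires $D_t$ to be symmetric, and a skew-symmetric error is invisible to $G_t$. We therefore keep the iterates symmetric. A one-sided tail projection $\Pi A$, with $\Pi$ an orthogonal projector, can be replaced by $\Pi A\Pi$. This at most doubles $c_\Ta$, because $A-\Pi A\Pi=(I-\Pi)A+\Pi A(I-\Pi)$.

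\paragraph{The trace term.} We have $\|L_*\|_*$ where~\cite{SH} has $\Tr L_*$. They agree for positive semidefinite $L_*$. The trace cannot be right in general: if $L_t=L_*\neq0$ is traceless, the printed CU-RIP asserts that $\bar y=0$.

\paragraph{The rate of EP-ROM.} The printed CU-RIP bounds $\|D_t-\eta G_t\|_2$ for noiseless data. By~\eqref{eq:curip}, this is at most $(|1-2\eta|+\eta\delta)\|D_t\|_2+\eta\zeta$. The constant $\delta_1$ of~\cite{SH} is described there as small, but its derivation gives $\delta_1=2+\delta$. With this value, our rate is exactly the printed $2(\eta\delta_1-1)$ when $\eta\ge1/2$. For $\eta<1/2$, that derivation omits the absolute value in $|1-2\eta|$. If $\delta\le2/3$, our rate is below $1$ on the whole printed range $1/\delta_1<\eta<1.5/\delta_1$. The appendix also recovers the conditional inequality of~\cite[Theorem 4]{SH} in its exact printed form.

\paragraph{The rate of AP-ROM.} Theorem 8 of~\cite{SH} is stated in the spectral norm but derived in the Frobenius norm. Theorem~\ref{thm:AP} covers both. A Frobenius guarantee alone cannot give one-step spectral contraction: if $L_*$ is a rank-$r$ projector, $G_0=-2L_*$ and $c_\He^2\le1-1/r$, the head may discard an eigenvector entirely. The printed rate contains $(1+c_\Ta)\sqrt{1-\phi^2}$, where $\phi$ bounds the fraction of $D_t$ that the head captures. Since $\phi$ is at most of order $r^{-1/2}$, it gives no contraction for large $r$. Part (b) has $c_\He$ in its place. Also, we use the whole noise matrix rather than its projection onto the head subspace, since noise outside that subspace can cancel $2D_t$ and stall the iteration. Corollary 9 of~\cite{SH} bounds the whole noise matrix too, and part (a) attains its noise rate.

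\paragraph{The failure probability.} For $\xi\ge e^{-p}$, our sample size and noise term are at most those of~\cite{SH}, up to constants. The proof there takes $\xi$ inverse polynomial in $p$. The printed linear dependence of $m$ on $\log(1/\xi)$ cannot persist as $\xi\to0$. Indeed, for $L_*=0$ and $D_t=uu^T$ with $u$ a unit vector, one sample with $\langle x_1,u\rangle^4>Cm$ violates CU-RIP, and this has probability $e^{-O(\sqrt m)}$.

\section{Appendix}

Suppose that $\|A-\widehat A\|\le c\|A-\Pj_kA\|$ in the spectral or Frobenius norm. If $\rank B\le k$, then $\|A-\Pj_kA\|\le\|A-B\|$, so the triangle inequality gives
\begin{equation}\label{eq:near}
\|\widehat A-B\|\le(1+c)\|A-B\|.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:EP} and~\ref{thm:AP}]
The input to $\Ta$ equals $L_*+(1-2\eta)D_t-\eta\sym(\He(G_t)-2D_t)$. Apply~\eqref{eq:near} to it with $B=L_*$. Symmetrization increases neither norm, so
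\begin{equation}\label{eq:step}
\|D_{t+1}\|\le(1+c_\Ta)\big(|1-2\eta|\,\|D_t\|+\eta\|\He(G_t)-2D_t\|\big).
\end{equation}
For a spectral head, apply~\eqref{eq:near} again, with $A=G_t$ and $B=2D_t$, and then use~\eqref{eq:curip}:
\[
\|\He(G_t)-2D_t\|_2\le(1+a)\|G_t-2D_t\|_2\le(1+a)\big(\delta\|D_t\|_2+\zeta\big).
\]
This proves Theorem~\ref{thm:AP}(a). Theorem~\ref{thm:EP} is the case $\He(A)=A$, $a=0$, $\Ta=\Pj_r$, $c_\Ta=1$.

For a Frobenius head, Lemma~\ref{lem:head} below and~\eqref{eq:curip} give
\[
\|\He(G_t)-2D_t\|_F\le\Big(2\sqrt{1-c_\He^2}+4\delta\Big)\|D_t\|_F+4\sqrt{2r}\,\zeta .
\]
Substituting in~\eqref{eq:step} proves Theorem~\ref{thm:AP}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
On the event of Theorem~\ref{thm:curip}, iterate $\|D_{t+1}\|\le q\|D_t\|+b\zeta$ from $D_0=-L_*$.
\end{proof}

\noindent\emph{Remark (the printed form of Theorem 4 in~\cite{SH}).}
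Let $W=L_t-\eta G_t$, and let $\Pi$ project orthogonally onto any subspace containing the ranges of $L_*$ and $L_{t+1}=\Pj_rW$. The two summands of $\Pi W=L_{t+1}+\Pi(W-L_{t+1})$ have orthogonal row spaces and orthogonal column spaces, and the second has spectral norm at most $\sigma_{r+1}(W)$. Hence $L_{t+1}$ is also a best rank-$r$ approximation of $\Pi W$. Put $\A^*e=\sum_ie_ix_ix_i^T$ and $G_t^\circ=G_t+\frac1m\A^*e$. By~\eqref{eq:near},
\[
\|D_{t+1}\|_2\le2\|\Pi(D_t-\eta G_t)\|_2\le2\|D_t-\eta G_t^\circ\|_2+\frac{2\eta}m\|\Pi\A^*e\|_2 .
\]
The hypothesis of that theorem is a bound on $\|D_t-\eta G_t^\circ\|_2$, and inserting it gives the printed inequality.

\subsection{Supporting lemmas}

The following lemma is used only for Theorem~\ref{thm:AP}(b).

\begin{lemma}\label{lem:head}
Let $\He$ be a Frobenius $c_\He$-head projection, $k=2r$ and $\kappa=\sqrt{1-c_\He^2}$. If $\rank B\le k$, then
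\[
\|\He(A)-B\|_F\le\kappa\|B\|_F+4\sqrt k\,\|A-B\|_2 .
\]
\end{lemma}

\begin{proof}
Put $N=A-B$ and $X=\He(A)-B$. Since $\He(A)$ is an orthogonal projection of $A$,
\[
\|N-X\|_F^2=\|A\|_F^2-\|\He(A)\|_F^2\le\|A-\Pj_kA\|_F^2+\kappa^2\|\Pj_kA\|_F^2\le\|N\|_F^2+\kappa^2\|\Pj_kA\|_F^2 .
\]
Expand the left side. As $\rank X\le2k$, we have $\langle N,X\rangle\le\sqrt{2k}\,\|N\|_2\|X\|_F$, and so
\[
\|X\|_F^2\le2\sqrt{2k}\,\|N\|_2\|X\|_F+\kappa^2\|\Pj_kA\|_F^2 .
\]
Hence $\|X\|_F\le2\sqrt{2k}\,\|N\|_2+\kappa\|\Pj_kA\|_F$. Finally, $\|\Pj_kA\|_F\le\|B\|_F+\sqrt k\,\|N\|_2$ by Weyl's inequality, and $2\sqrt2+1<4$.
\end{proof}

We also use two textbook facts~\cite[Lemmas 5.2 and 5.4, Proposition 5.16]{Ver}.
\begin{itemize}
\item \emph{Nets.} There is a set $\mathcal N$ of at most $9^p$ unit vectors in $\R^p$ such that $\|M\|_2\le2\max_{u\in\mathcal N}|u^TMu|$ for every symmetric $M$.
\item \emph{Scalar Bernstein inequality.} If $m\ge\log(2/\xi)$, then with probability at least $1-\xi$ the mean of $m$ independent copies of $Y$ is within $C\|Y\|_{\psi_1}\sqrt{\log(2/\xi)/m}$ of $\E Y$.
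\end{itemize}

\subsection{Verification of CU-RIP}

\begin{lemma}\label{lem:conc}
Let $(w_i,x_i)$, $i\le m$, be independent copies of $(w,x)$, where $x\sim N(0,I_p)$ and the real subexponential variable $w$ may depend on $x$. Let $0<\xi<1$ and $n=3p+\log(4/\xi)$. With probability at least $1-\xi$,
\[
\Big\|\frac1m\sum_{i=1}^mw_ix_ix_i^T-\E[wxx^T]\Big\|_2\le\gamma\|w\|_{\psi_1},
\qquad\text{where}\quad
\gamma=46\left(\sqrt{\frac nm}+\frac nm\log\frac{4n}\xi\right).
\]
\end{lemma}

\begin{proof}
Call the matrix on the left $M$, and scale so that $\|w\|_{\psi_1}=1$. Then $\E e^{|w|}\le2$, and hence $\E w^4\le24$. Set
\[
T=\sqrt{m/n}+\log(4n/\xi),\qquad\lambda=\frac1{8T}.
\]
Since $T\ge\log(4m/\xi)$, the event $\mathcal E=\{\max_i|w_i|\le T\}$ fails with probability at most $2me^{-T}\le\xi/2$.

Fix a unit vector $u$, and put $g=\langle x,u\rangle$ and $z=\lambda wg^2$. Pointwise,
\begin{equation}\label{eq:key}
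e^z\,\one_{\{|w|\le T\}}\le1+z+\tfrac12z^2e^{g^2/8}.
\end{equation}
If $|w|\le T$, this is Taylor's theorem, since $|z|\le g^2/8$. Otherwise the left side is zero and the right side is at least $1+z+z^2/2>0$.

As $g$ is standard normal, $\E[g^8e^{g^2/4}]=105\cdot2^{9/2}$. Cauchy--Schwarz gives $\E[w^2g^4e^{g^2/8}]\le(24\cdot105\cdot2^{9/2})^{1/2}<240$. With $\mu=\E[wg^2]$, the right side of~\eqref{eq:key} therefore has mean at most $\exp(\lambda\mu+120\lambda^2)$. Let $\theta=120\lambda+n/(\lambda m)$. By Markov's inequality and independence,
\[
\pr\big(\mathcal E\cap\{u^TMu>\theta\}\big)\le e^{-\lambda m(\mu+\theta)}\Big(\E\big[e^z\one_{\{|w|\le T\}}\big]\Big)^m\le e^{-n}.
\]
The same holds with $-w$ in place of $w$. Take a union bound over both signs and all $u\in\mathcal N$. We obtain $\|M\|_2\le2\theta$, except with probability at most $\xi/2+2\cdot9^pe^{-n}\le\xi$. Finally, $T^2\ge m/n$ gives $2\theta=30/T+16Tn/m\le46Tn/m=\gamma$.
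\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curip}]
For a unit vector $v$ we have $\E[\langle v,x\rangle^2xx^T]=2vv^T+I$ and $\|\langle v,x\rangle^2\|_{\psi_1}=8/3$. Summing over an eigendecomposition shows that, for every symmetric $D$,
\begin{equation}\label{eq:moments}
\E\big[(x^TDx)\,xx^T\big]=2D+(\Tr D)I,\qquad\|x^TDx\|_{\psi_1}\le3\|D\|_* .
\end{equation}

The iterate $L_t$ is independent of batch $t$; condition on it. The residuals in~\eqref{eq:G} are $w_i=x_i^TD_tx_i-e_i$. By~\eqref{eq:moments}, $\|w_i\|_{\psi_1}\le3\|D_t\|_*+\tau$ and
\[
G_t-2D_t=\Big(\frac1m\sum_iw_ix_ix_i^T-\E[wxx^T]\Big)+(\bar y-\Tr L_*)I .
\]
Apply Lemma~\ref{lem:conc} to the first term, for each $t$. Apply Bernstein's inequality once to $\bar y$, noting that $\E y_i=\Tr L_*$ and $\|y_i\|_{\psi_1}\le3\|L_*\|_*+\tau$. With probability at least $1-(K+1)\xi$, for all $t<K$,
\[
\|G_t-2D_t\|_2\le3\gamma\|D_t\|_*+\gamma\tau+C(\|L_*\|_*+\tau)\sqrt{\frac{\log(2/\xi)}m}.
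\]
Condition~\eqref{eq:m} gives $\gamma\le\delta/(6r)$. Since $\|D_t\|_*\le\sqrt{2r}\,\|D_t\|_F$, the first term is at most $\delta\|D_t\|_F/\sqrt{2r}$. The same condition gives $m\ge n\log(4n/\xi)$, hence $\gamma\le92\sqrt{n\log(4n/\xi)/m}$. So the remaining terms sum to at most $\zeta$.
\end{proof}

\noindent\emph{Remark (removing the error floor).}
The first term of~\eqref{eq:zeta} is present even without noise, as is the trace term in~\cite{SH}. To remove it, replace $\Tr L_t-\bar y$ in~\eqref{eq:G} by the mean residual $\bar w$, as Lin and Ye do~\cite{LY}. The term $\bar y-\Tr L_*$ above becomes $\Tr D_t-\bar w$, whose absolute value is at most $C\gamma(\|D_t\|_*+\tau)$ by Bernstein's inequality. Theorem~\ref{thm:curip} then holds with probability at least $1-2K\xi$ and with only the second term of~\eqref{eq:zeta}.

\subsection{Running time analysis}

We quote the standard bounds for the randomized power method~\cite[Theorems 9.2 and 10.5]{HMT}. Let $A\in\R^{p\times p}$ be symmetric with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $s$ be an odd positive integer, and let $2\le k\le p-5$. If $\Omega\in\R^{p\times(k+5)}$ is standard Gaussian and $\Pi$ is the orthogonal projector onto the range of $A^s\Omega$, then
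\begin{equation}\label{eq:hmt}
\|(I-\Pi)A\|_2^s\le\|(I-\Pi)A^s\|_2,\qquad
\E\|(I-\Pi)A^s\|_F\le\Big(1+\frac k4\Big)^{1/2}\Big(\sum_{j>k}\sigma_j^{2s}\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Condition on $A=G_t$ and take $k=2r$. By~\eqref{eq:hmt}, $\E\|(I-\Pi)A\|_2^s\le p\,\sigma_{k+1}^s$. Since $2^s\ge p/\xi$ and the range of $Q$ contains that of $\Pi$, Markov's inequality gives $\|A-QQ^TA\|_2\le2\sigma_{k+1}$ with probability at least $1-\xi$. (If $p<k+5$, then $\Omega$ has rank $p$ almost surely and $QQ^TA=A$.) On this event,
\[
\|A-\He(A)\|_2\le\|A-QQ^TA\|_2+\sigma_{k+1}(QQ^TA)\le3\sigma_{k+1}.
\]
So Theorem~\ref{thm:AP}(a) applies with $a=3$ and $c_\Ta=1$, and yields $\|D_{t+1}\|_2\le\frac12\|D_t\|_2+4\zeta$. Theorem~\ref{thm:curip}, a union bound and induction give the error estimate.

For the running time, store $L_t$ by its nonzero eigenpairs. The residuals then cost $O(mpr)$. Given the residuals, a product $G_tv=\frac1m\sum_iw_i(x_i^Tv)x_i-(\Tr L_t-\bar y)v$ costs $O(mp)$. The Krylov matrix and $G_tQ$ require $O(rs)$ such products. Orthonormalization and the SVD of $Q^TG_t$ cost $O(prs\min\{p,rs\})$, which is $O(mprs)$ because $m\ge p$. The input to $\Ta$ is a factored symmetric matrix of rank at most $5r$, so a QR factorization and a small eigendecomposition compute $\Pj_r$ in time $O(pr^2)$. Each iteration thus costs $O(mprs)$.
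\end{proof}

\end{document}
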